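# Superlinear sensor counts in ℓ₁-penalized D-optimal design for constant-coefficient Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable methods for D-optimal sensor placement relax the sensor weights to $[0,1]$ and rely on an $\ell_1$ penalty to switch most sensors off. We prove a limit on the sparsity that this can produce. We consider translation-invariant inverse problems on $\mathbb R^d$ with regular analytic symbols that decay like $e^{-c|\xi|^s}$, $s\ge1$. The $n_s$ candidate sensors form a uniform grid in a large cube $[-L,L]^d$, and the penalty parameter is bounded away from zero. With $k=L^d$, both the numerical rank and the size of the best binary design are $O(k)$. Nevertheless, every nonzero solution of the penalized problem activates at least $c\min\{n_s,k^{2s/(2s-1)}\}$ sensors. For constant-coefficient advection-diffusion, the exponent is $4/3$ in initial state inversion and $2$ in steady boundary inversion with absorption. In the former problem, with a white-noise prior and one observation time, we prove a matching upper bound for penalties near the value at which the design vanishes. In this case, in one dimension and on fine grids, keeping the $m\le L$ largest weights yields only an $O(m^{-1/4}\log^2m)$ fraction of the best information gain.

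**Key words.** Bayesian inversion; D-optimal design; sensor placement; sparsity; lower bounds.

## 1. Introduction

Inferring a spatially varying parameter of a partial differential equation (PDE) requires data, and only a few sensors can usually be deployed. Optimal experimental design chooses their locations. The Bayesian D-optimal criterion does so by maximizing the expected information gain.

Alexanderian and Saibaba [3] made this practical for linear problems with infinite-dimensional parameters. Their framework has two parts. Low-rank estimators evaluate the criterion and its gradient at a cost governed by the numerical rank. A convex problem with relaxed weights and an $\ell_1$ penalty then produces a design, which is thresholded or refined by continuation.

We ask how far the second part can be improved. One might hope that a well-chosen penalty, a finer grid, or more accurate estimators would give a number of active sensors comparable to the numerical rank. We show that this fails for the constant-coefficient version of the model problem in [3], and for a wider class.

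**Related work.** The $\ell_1$ approach appears in [8]. Numerical experiments in [2] found thresholded $\ell_1$ designs inferior to those obtained by continuation. With $n$ parameters and no upper bound on the weights, some optimal design has at most $n(n+1)/2$ sensors [11]. We know of no earlier superlinear lower bound in terms of numerical rank for a PDE design problem.

The closest results concern the capacity-achieving input of the scalar Gaussian channel with amplitude bound $A$. Abbott and Machta [1] argued heuristically that it has about $A^{4/3}$ atoms. Lower bounds of order $A\sqrt{\log A}$ and $A^{4/3}$ were proved in [13] and [6], and an exact counting law in [5]. Thus the exponent $4/3$ originates in that literature, as does the strategy of deducing a large support from closeness to a uniform distribution.

Those results concern the entropy of a scalar Gaussian mixture and do not apply here. Our objective is an operator log-determinant, and our lower bound allows any dimension, non-Gaussian vector-valued kernels, finite grids, and box constraints. Its exponent depends on the PDE. Our proofs also use exponential conjugation as in [4], test functions from the theory of Chebyshev systems [10], and Gaussian-regularized sampling [12].

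**Contributions.** For the translation-invariant problems of section 2, with penalties bounded away from zero, we show that optimal weights are spread evenly on a scale that shrinks with the distance to the boundary. This gives the superlinear lower bound. For a white-noise prior, one observation time, and large penalties, we show that the exponent $4/3$ is sharp. In that case, on fine one-dimensional grids, we also bound the efficiency of keeping the largest weights.

**Paper overview.** Section 2 describes the setting, and section 3 gives the lower bounds. Section 4 applies them to two model problems. Section 5 treats sharpness and thresholding, and section 6 concludes. The longer proofs are in Appendix A.

## 2. Background

### 2.1. Translation-invariant inverse problems

After whitening the prior and the noise, a sensor at $x\in\mathbb R^d$ records the $n_t$ numbers $(\varphi_j*\theta)(x)$, with independent standard normal errors. Here $\theta$ is white noise and $\varphi=(\varphi_1,\dots,\varphi_{n_t})$ is real. Write $f_j(\xi)=\int\varphi_j(y)e^{-i\xi\cdot y}dy$.

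**Assumption A (order $s\ge1$).** We have $f_j=e^{-p_j}$, where $p_j$ is holomorphic near a tube $|\operatorname{Im}\zeta|\le c_0$ and satisfies there
$$\operatorname{Re}p_j(\zeta)\ge c|\zeta|^s-C,\qquad|\nabla p_j(\zeta)|\le C(1+|\zeta|)^{s-1}.$$
For $j\ge2$, $\operatorname{Re}(p_j-p_1)(\xi)\to\infty$ as $|\xi|\to\infty$ in $\mathbb R^d$.

This assumption is in force throughout. Shifting contours gives
$$|\varphi(y)|+|\nabla\varphi(y)|\le Ce^{-c_0|y|}.\tag{1}$$

### 2.2. The penalized design problem

Let $D\subset\mathbb R^d$ be bounded and $0<h\le1$. The candidate set is $X=D\cap h\mathbb Z^d$, and $n_s=|X|$. On $L^2(\mathbb R^d)$ define
$$Z_x=\sum_j\varphi_j(x-\cdot)\otimes\varphi_j(x-\cdot),\qquad H(w)=\sum_xw_xZ_x.$$
The operator $H(w)$ is the prior-preconditioned data misfit Hessian, and $z=\operatorname{tr}Z_x$ does not depend on $x$. The D-optimal criterion, which is twice the expected information gain, and its partial derivatives are
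$$J(w)=\log\det(I+H(w)),\qquad g_w(x)=\operatorname{tr}\big((I+H(w))^{-1}Z_x\big).$$
The $\ell_1$-penalized problem of [3, section 4.3] is
$$\max_{w\in[0,1]^X}\ J(w)-\gamma\sum_xw_x.\tag{2}$$
A sensor is *active* if $w_x>0$, and $N(w)$ counts the active sensors.

The solution of (2) vanishes exactly when $\gamma\ge z$. We therefore fix $\gamma_0\in(0,z)$, take $\gamma\in[\gamma_0,z)$, and put $\rho=z-\gamma$. Positive constants, such as $c$, $C$ and $L_0$, depend only on the model and on $\gamma_0$ unless indicated. They never depend on $D$, $h$ or $\gamma$. The symbol $\asymp$ denotes equality up to such constants.

To allow for inexact gradients, call $w\in[0,1]^X$ *$\varepsilon$-stationary* if
$$(g_w(x)-\gamma)(t-w_x)\le\varepsilon\rho\,|t-w_x|\qquad(x\in X,\ 0\le t\le1).\tag{3}$$
By concavity, the solutions of (2) are the $0$-stationary points.

### 2.3. Low-rank structure

The following elementary bounds are our benchmark.

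**Proposition 1.** *Let $D=[-L,L]^d$, $L\ge1$, and $k=L^d$. For each $\eta>0$ there is $k'\le C_\eta k$ such that*
$$\sum_{i>k'}\lambda_i(H(w))\le\eta\operatorname{tr}H(w)\quad\text{for all }w\ge0\text{ on }X.$$
*Every maximizer of the objective in (2) over $\{0,1\}^X$ has at most $Ck$ sensors.*

*Proof.* Let $P$ project onto the span of the functions $\varphi_j(x-\cdot)$, with $x$ in a sufficiently fine net of $D$. By (1), $\operatorname{tr}((I-P)Z_x)\le\eta z$ throughout $D$, which proves the first claim. A binary maximizer with $m$ sensors satisfies
$$\gamma_0m\le J\le k'\log(1+zm/k')+\eta zm.$$
Taking $\eta z=\gamma_0/2$ bounds $m/k'$. ∎

## 3. Lower bounds on the number of active sensors

Our main result is local and places no condition on the shape of $D$.

**Theorem 2.** *Under Assumption A there are constants $R_0,C_0,C_1\ge1$ with the following property. Let $R\ge R_0$, and suppose that $D$ contains the ball of radius $R^{2s-1}$ about $x_0$. Let $\gamma\in[\gamma_0,z)$, and let $w$ be $\varepsilon$-stationary with $\varepsilon\le e^{-R^s}$. Then, with $\delta=\max\{h,C_1/R\}$,*
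$$c\rho\,\delta^d\le\sum_{|x-x_0|\le C_0\delta}w_x\le C\rho\,\delta^d.\tag{4}$$
*If also $x_0\in X$ and $h\ge\pi\sqrt d\,C_1/R$, then $x_0$ is active.*

*Proof.* See Appendix A.2. ∎

The first inequality in (4) forces an active sensor into each such ball. The second prevents any weight there from being large.

**Corollary 3.** *Let Assumption A hold, $D=[-L,L]^d$, $L\ge L_0$, $k=L^d$, and $\gamma\in[\gamma_0,z)$.*

*(a) Every solution of (2) satisfies*
$$N(w)\ge c\min\{n_s,\ k^{2s/(2s-1)}\}.$$

*(b) For $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-stationary point satisfies the same bound with $k\log^{d/s}(1/\varepsilon)$ included in the minimum.*

*(c) In a solution of (2), every candidate farther than $Ch^{1-2s}$ from $\partial D$ is active.*

*Proof.* Take $R=\min\{(L/2)^{1/(2s-1)},\log^{1/s}(1/\varepsilon)\}$. There are $c(L/\delta)^d$ disjoint balls of radius $C_0\delta$ centered in $[-L/2,L/2]^d$, and each contains an active sensor. Since $n_s\le(3L/h)^d$, this proves (a) and (b). For (c), take $R=\max\{R_0,\pi\sqrt d\,C_1/h\}$. ∎

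In particular, at any fixed grid spacing, the fraction of candidates that the penalty removes tends to zero as $L\to\infty$.

## 4. Model problems

Both problems use the prior covariance $(\beta-\alpha\Delta)^{-2}$, as in [3], with $\beta>0$ and $\alpha\ge0$. The noise level is $\sigma>0$, the diffusivity is $\kappa>0$, and the velocity $v\in\mathbb R^d$ is constant. Fix $0<t_1<\dots<t_{n_t}$.

**Initial state inversion.** Let $u_t-\kappa\Delta u+v\cdot\nabla u=0$ on $\mathbb R^d$. The parameter is $u(\cdot,0)$, and a sensor records $u(x,t_j)$ for each $j$. Then
$$p_j(\zeta)=t_j(\kappa\,\zeta\cdot\zeta+iv\cdot\zeta)+\log(\beta+\alpha\,\zeta\cdot\zeta)+\log\sigma.$$
In a narrow tube, $\operatorname{Re}(\beta+\alpha\zeta\cdot\zeta)\ge\beta/2+\alpha|\operatorname{Re}\zeta|^2$. The logarithm is therefore holomorphic with bounded gradient, and Assumption A holds with $s=2$.

**Steady boundary inversion.** Let $-\kappa\Delta u+v\cdot\nabla u+\lambda u=0$ on $\mathbb R^d\times(0,\infty)$, with horizontal velocity, $\lambda>0$, and Fourier modes that decay with height. The parameter is the ground concentration $u(\cdot,0)$, and a mast at $x$ records $u$ at the heights $t_j$. Then
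$$p_j(\zeta)=t_j\sqrt{\zeta\cdot\zeta+(\lambda+iv\cdot\zeta)/\kappa}+\log(\beta+\alpha\,\zeta\cdot\zeta)+\log\sigma.$$
In a narrow tube the radicand has real part at least $|\operatorname{Re}\zeta|^2+\lambda/(2\kappa)$. Hence Assumption A holds with $s=1$.

| Problem | Numerical rank | Best binary design | Active sensors in (2) |
|---|---|---|---|
| Initial state | $O(k)$ | $O(k)$ | $\ge c\min\{n_s,k^{4/3}\}$ |
| Steady boundary | $O(k)$ | $O(k)$ | $\ge c\min\{n_s,k^2\}$ |

*Table 1. Bounds for $D=[-L,L]^d$, $k=L^d$ and $\gamma\in[\gamma_0,z)$.*

## 5. Sharpness and thresholding

### 5.1. A matching upper bound

The exponent in Corollary 3 cannot be increased when $s=2$.

**Theorem 4.** *Consider initial state inversion with $\alpha=0$ and $n_t=1$, in units where $4\kappa t_1=1$. Let $D=[-L,L]^d$, $L\ge L_0$, $k=L^d$, and let $w$ solve (2). There are $\gamma_1<z$ and $c_1>0$, independent of $L$ and $h$, such that the following hold.*

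*(a) Let $d=1$, $\gamma\in[\gamma_1,z)$ and $h\le c_1L^{-1/3}$. For $1\le r\le L$, at most $Cr^{4/3}$ active sensors lie within distance $r$ of $\{-L,L\}$.*

*(b) For every $h\le1$, we have $N(w)\asymp\min\{n_s,k^{4/3}\}$. If $d=1$, this holds for all $\gamma\in[\gamma_1,z)$. If $d\ge2$, it holds for all $\gamma<z$ sufficiently close to $z$, where the required closeness may depend on $L$ and $h$.*

*Proof.* See Appendix A.3. ∎

### 5.2. Thresholding

The rule used in [3] keeps a sensor when its share of the total weight exceeds a threshold. Our estimates show that this favors the boundary.

**Corollary 5.** *(a) In the setting of Corollary 3, let $w$ solve (2) and let $M\ge1$. There are $h_M,r_M>0$, independent of $L$ and $\gamma$, such that for $h\le h_M$ every sensor with $w_x/\sum_yw_y\ge1/(Mk)$ lies within $r_M$ of $\partial D$.*

*(b) In the setting of Theorem 4(a), let $2\le m\le L$, and let $w^{(m)}$ be a binary design that keeps the $m$ largest weights. Its sensors lie within $Cm^{3/4}$ of the endpoints, and*
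$$J(w^{(m)})\le Cm^{-1/4}\log^2m\ \max\{J(w'):w'\in\{0,1\}^X,\ N(w')=m\}.$$

*Proof.* See Appendix A.4. ∎

**Discussion.**

1. Translates of $\varphi_1$ are linearly independent, so $\operatorname{rank}H(w)\ge N(w)$. It is noted in [3] that a design with few active sensors gives a Hessian of small rank. Corollary 3 limits this effect at the $\ell_1$ optimum, although the numerical rank stays small by Proposition 1.
2. Better estimators cannot restore sparsity, since the bound in Corollary 3(b) increases as the tolerance decreases. At tolerances polynomially small in $k$, our bound exceeds $k$ only by a power of $\log k$.
3. The nonconvex continuation strategy of [2, 3] is not subject to these bounds after its $\ell_1$ stage.

## 6. Conclusion

For the translation-invariant problems studied here, the $\ell_1$ penalty activates polynomially more sensors than the numerical rank on sufficiently fine grids. This holds uniformly for $\gamma\in[\gamma_0,z)$. Several questions remain. Is the exponent $2$ sharp for the steady problem? Does Theorem 4 extend to $\alpha>0$ and to all penalties? What survives with variable velocity fields and obstacles, as in the experiments of [3], where our uniform comparison design is unavailable?

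## Appendix A. Proofs

### A.1. Two lemmas

We identify real weights on $h\mathbb Z^d$ with measures and extend designs by zero. The vector $\mathbf 1$ has weight one at every lattice point. Let $\|\nu\|_1$ be the total variation of $\nu$, and let $\|\nu\|_u$ be the supremum of $|\nu|$ over unit cubes. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

By (1), the kernel of $H(\nu)$ satisfies
$$|H(\nu)(y,y')|\le C\|\nu\|_ue^{-c_0|y-y'|/2}.\tag{5}$$
The Schur test gives $\|H(\nu)\|\le C\|\nu\|_u$. In particular, $g_w$ is defined whenever $w\ge0$ and $\|w\|_u<\infty$.

**Lemma 6.** *Let $w\ge0$ and $\|w\|_u<\infty$. If $g_w\ge\gamma'$ on the support of $w$, with $\gamma_0/2\le\gamma'<z$, then $\|w\|_u\le C(z-\gamma')$.*

*Proof.* Let $w'$ be the restriction of $w$ to a cube of small fixed side $\eta$. Suppose that it has mass $m>0$, and put $H'=H(w')$. Since $H'\preceq H(w)$, we have $g_{w'}\ge g_w$.

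As in Proposition 1, the eigenvalues of $H'$ after the first $n_t$ sum to at most $C\eta^2m$. Hence
$$\gamma'm\le\operatorname{tr}\big(H'(I+H')^{-1}\big)\le n_t+C\eta^2m,$$
so $m\le C$ for small $\eta$. For small $\eta$ we also have $\operatorname{tr}(Z_xZ_y)\ge c$ within the cube. At an active point $x$ of the cube,
$$z-\gamma'\ge\operatorname{tr}\big(H'(I+H')^{-1}Z_x\big)\ge\frac{\operatorname{tr}(H'Z_x)}{1+zm}\ge cm.$$
Covering a unit cube by such cubes completes the proof. ∎

For $b\in\mathbb R^d$, let $H_b(\mu)$ be the operator with kernel
$$\sum_x\mu_xe^{b\cdot(x-y)}\varphi(x-y)\cdot\varphi(x-y').$$

**Lemma 7.** *Let $\|\mu\|_1<\infty$, $R\ge1$ and $|b|\le c_0R^{1-s}/2$. Then*
$$\|H(\mu)\|_F^2\ge c\int|\hat\mu(\xi)|^2e^{-C|\xi|^s}d\xi,\tag{6}$$
$$\|H_b(\mu)-H(\mu)\|_F\le C|b|R^{s-1}\|H(\mu)\|_F+Ce^{-cR^s}\|\mu\|_1.\tag{7}$$

*Proof.* Use the bilinear dot product on $\mathbb C^{n_t}$. By Plancherel's theorem,
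$$\|H(\mu)\|_F^2=(2\pi)^{-2d}\int|\hat\mu|^2m_0,\qquad m_0(\xi)=\int|f(\eta)\cdot f(\xi-\eta)|^2d\eta.$$
Put $m_1(\xi)=\int|f(\eta)|^2|f(\xi-\eta)|^2d\eta$. By the last part of Assumption A, the first component dominates the dot product when $|\eta|+|\eta'|$ is large. In that range,
$$|f(\eta)\cdot f(\eta')|\ge c|f(\eta)||f(\eta')|.$$
Thus $m_0\ge cm_1$ for large $|\xi|$. The same holds on compact sets, because $m_0$ is continuous and positive. Restricting to $|\eta|\le1$ gives $m_1(\xi)\ge ce^{-C|\xi|^s}$, and (6) follows.

The square of the left side of (7) equals
$$(2\pi)^{-2d}\iint|\hat\mu(\xi)|^2\,\big|(f(\eta+ib)-f(\eta))\cdot f(\xi-\eta)\big|^2d\eta\,d\xi.$$
For $|\eta|\le R$, the bound on $\nabla p_j$ gives $|f(\eta+ib)-f(\eta)|\le C|b|R^{s-1}|f(\eta)|$, and we use $m_1\le Cm_0$. The region $|\eta|>R$ contributes at most $Ce^{-cR^s}\|\mu\|_1^2$. ∎

### A.2. Proof of Theorem 2

**Step 1: a comparison design.** The function $g_{\omega\mathbf 1}$ is constant on the lattice. Its value $\bar g$ depends continuously on $\omega$ and equals $z$ at $\omega=0$. Choose $\omega\in(0,1]$ with $\bar g=\gamma$ if possible. Otherwise take $\omega=1$, so that $\bar g>\gamma$.

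Put $\nu=w-\omega\mathbf 1$. In both cases $(\bar g-\gamma)\nu_x\le0$. Taking $t=\omega$ in (3) gives
$$(g_w(x)-\bar g)\nu_x\ge-\varepsilon\rho|\nu_x|\qquad(x\in X).\tag{8}$$
Taking $t=0$ gives $g_w\ge\gamma-\varepsilon\rho$ at active sensors. For large $R_0$, Lemma 6 therefore bounds both $\|w\|_u$ and $\|\omega\mathbf 1\|_u$ by $C\rho$.

If $\bar g=\gamma$, then $\rho\le z\|H(\omega\mathbf 1)\|\le C\omega h^{-d}$. If $\omega=1$, then $\rho\le z\omega h^{-d}$. Consequently
$$\|\nu\|_u\le C\rho,\qquad\omega h^{-d}\asymp\rho.\tag{9}$$
Let $A=I+H(w)$, $A_0=I+H(\omega\mathbf 1)$ and $E=H(\nu)$. Both $A$ and $A_0$ lie between $I$ and $CI$. On the lattice,
$$g_w(x)-\bar g=-\operatorname{tr}(A^{-1}EA_0^{-1}Z_x)=O(\rho).$$

**Step 2: a weighted inequality.** Translate coordinates so that $x_0=0$. With a small constant $a_0$ to be chosen, set
$$a=a_0R^{1-s},\qquad\chi(x)=\prod_i\operatorname{sech}(ax_i),\qquad\psi=\chi^{1/2},\qquad\mu=\chi\nu.$$
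Sum $\chi(x)(g_w(x)-\bar g)\nu_x$ over the lattice. On $X$ use (8), and outside $X$ use $a|x|\ge a_0R^s$. This gives
$$T:=\operatorname{tr}\big(A^{-1}EA_0^{-1}H(\mu)\big)\le C\rho^2a^{-d}e^{-a_0R^s/2}.\tag{10}$$

Regard $\psi$ as a multiplication operator, and put $P=\psi E$ and $Q=\psi^{-1}H(\mu)$. The operator $P$ is Hilbert–Schmidt by (5). The operator $Q$ is trace class, because $\|\psi^{-1}\varphi_j(x-\cdot)\|_2\le C/\psi(x)$ for small $a_0$.

The operator $B=\psi A\psi^{-1}-A$ has kernel $H(w)(y,y')(\psi(y)/\psi(y')-1)$. By (5) and the Schur test, $\|B\|\le Ca$. Since $H(\mu)=Q^*\psi$ and $\psi A^{-1}=(A+B)^{-1}\psi$,
$$T=\langle(A+B)^{-1}PA_0^{-1},Q\rangle_F.$$
Also $\langle A^{-1}QA_0^{-1},Q\rangle_F=\|A^{-1/2}QA_0^{-1/2}\|_F^2\ge c\|Q\|_F^2$. Hence
$$T\ge(c-Ca)\|Q\|_F^2-2\|P-Q\|_F\|Q\|_F.\tag{11}$$

**Step 3: comparison of $P$ and $Q$.** Let $b$ and $b'$ range over $\{\pm a\}^d$. We have $1/\chi(x)=2^{-d}\sum_be^{b\cdot x}$. Therefore
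$$\frac{\chi(y)}{\chi(x)}=\sum_b\lambda_b(y)e^{b\cdot(x-y)},\qquad\lambda_b(y)=2^{-d}\chi(y)e^{b\cdot y},\qquad\sum_b\lambda_b=1.$$
It follows that
$$P-Q=\psi^{-1}\sum_b\lambda_b\,\big(H_b(\mu)-H(\mu)\big).$$
Put $\mu^{b'}_x=e^{b'\cdot x/2}\mu_x$. Then $\|\mu^{b'}\|_1\le C\rho a^{-d}$ and $e^{b'\cdot y/2}H_b(\mu)=H_{b-b'/2}(\mu^{b'})$. Expanding $\psi^{-2}$ in exponentials gives
$$\|Q\|_F^2=2^{-d}\sum_{b'}\|H_{-b'/2}(\mu^{b'})\|_F^2,$$
$$\|P-Q\|_F^2\le2^{-d}\sum_{b,b'}\|H_{b-b'/2}(\mu^{b'})-H_{-b'/2}(\mu^{b'})\|_F^2.$$
Compare each operator here with $H(\mu^{b'})$ by (7). For small $a_0$, we obtain
$$\|P-Q\|_F\le Ca_0\|Q\|_F+C\rho a^{-d}e^{-cR^s}.$$

The constants so far do not depend on $a_0$. Fix $a_0$ small enough to absorb the first term in (11), and small enough for Step 4. Then (10) and (11) yield
$$\|H(\mu)\|_F\le\|Q\|_F\le C\rho e^{-cR^s}.$$
By (6), for a sufficiently large $C_1$,
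$$\Big(\int_{|\xi|\le R/C_1}|\hat\mu|^2\Big)^{1/2}\le C\rho e^{-cR^s}.\tag{12}$$

**Step 4: local mass.** Choose a real Schwartz function $\Phi$ with $\Phi(0)\ne0$ and with spectrum in the ball of radius $1/2$. Define
$$\Phi_-(x)=(C_0^2-|x|^2)\Phi(x)^2,\qquad\Phi_+(x)=\Phi(x/C')^2.$$
Choose $C_0$ so that $\int\Phi_->0$, and then $C'\ge1$ so that $\Phi_+\ge c$ on $|x|\le C_0$. These functions depend only on $d$, and their spectra lie in the unit ball.

Take $R_0\ge C_1$, so that $h\le\delta\le1$. Poisson summation, the bound $1-\chi(x)\le a^2|x|^2/2$, and (12) give
$$\sum_x\chi(x)w_x\Phi_\pm(x/\delta)=\omega(\delta/h)^d\Big(\int\Phi_\pm+O(a_0^2)\Big)+O\big(\rho\delta^{d/2}e^{-cR^s}\big).$$
The constant in $O(a_0^2)$ depends only on $d$. By (9) and $\delta\ge1/R$, both sums are $\asymp\rho\delta^d$ for large $R_0$. Since $\Phi_-\le0$ for $|x|\ge C_0$, the minus sign gives the lower bound in (4). The plus sign gives the upper bound.

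Under the final hypothesis of the theorem, the cube $[-\pi/h,\pi/h]^d$ lies in the region of (12). Fourier inversion gives
$$|w_{x_0}-\omega|\le Ch^{d/2}\rho e^{-cR^s}\le\omega/2,$$
where we used (9) and $h\ge1/R$. ∎

### A.3. Proof of Theorem 4

Let $K(x)=e^{-x^2}$. For $\mathbf a,\mathbf b\in\mathbb R^n$ define
$$\Psi(\mathbf a,\mathbf b)=\frac{\det[K(a_i-b_j)]}{\prod_{i<j}(a_j-a_i)(b_j-b_i)},$$
with $\Psi=1$ when $n=0$. This is symmetric in the entries of each argument, so we also use multisets as arguments and write $+$ for their union.

**Lemma 8.** *The function $\Psi$ extends to a positive real-analytic function. The matrix $[\partial_{a_i}\partial_{b_j}\log\Psi]$ is nonnegative, and its rows and columns sum to $2$.*

*Proof.* The Harish-Chandra–Itzykson–Zuber formula [9] states that, for some $c_n>0$,
$$\Psi(\mathbf a,\mathbf b)=c_ne^{-|\mathbf a|^2-|\mathbf b|^2}\int_{U(n)}e^{2\operatorname{tr}(\operatorname{diag}(\mathbf a)W\operatorname{diag}(\mathbf b)W^*)}dW.$$
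This proves the first claim. Adding $t$ to all $a_i$ multiplies the integral by $e^{2t\sum b_j}$. This gives the column sums, and the row sums follow by symmetry.

Sylvester's determinant identity [7, Chapter II], divided by the Vandermonde factors, reads
$$\begin{aligned}&\Psi(\mathbf a'+x,\mathbf b'+y)\Psi(\mathbf a'+\tilde x,\mathbf b'+\tilde y)-\Psi(\mathbf a'+x,\mathbf b'+\tilde y)\Psi(\mathbf a'+\tilde x,\mathbf b'+y)\\&\qquad=(\tilde x-x)(\tilde y-y)\,\Psi(\mathbf a',\mathbf b')\,\Psi(\mathbf a'+x+\tilde x,\mathbf b'+y+\tilde y).\end{aligned}$$
Divide by $(\tilde x-x)(\tilde y-y)$ and let $\tilde x\to x$, $\tilde y\to y$. This shows that each mixed derivative of $\log\Psi$ is positive. ∎

We prove (a) with $\gamma_0=z/2$ and $c_1\le1$. Put
$$r(x)=1+(L-|x|)_+,\qquad\delta(x)=r(x)^{-1/3}.$$
Note that $\delta(x)/\delta(y)\le1+|x-y|$.

**Step 1: the optimality function.** Write $\varphi_x=\varphi(x-\cdot)$, so that $\langle\varphi_x,\varphi_y\rangle=ze^{-(x-y)^2/2}$. With $H=H(w)$ and $A=I+H$, the identity $A^{-1}=I-H+HA^{-1}H$ gives
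$$g_w=z-z^2K*(w-\tau).$$
Here $\tau$ is the sum, over $y,y'\in X$, of point masses at $(y+y')/2$ of size
$$w_yw_{y'}\langle\varphi_y,A^{-1}\varphi_{y'}\rangle e^{-(y-y')^2/4}.$$

For any interval $I'$ of bounded length and any $t\in I'$,
$$w(I')\le C\rho(|I'|+\delta(t)),\qquad|\tau|(I')\le C\rho^2(|I'|+\delta(t)).\tag{13}$$
The first bound follows from (4), together with Lemma 6 near the endpoints. For the second, fix $y$ and apply the first to $y'\in2I'-y$. Then sum over $y$, using $\delta(2t-y)\le(1+|t-y|)\delta(t)$ and $|y-y'|\ge2|t-y|-C$.

Define
$$\omega_1=\frac{\rho}{z^2\sum_{x\in h\mathbb Z}K(x)}\asymp\rho h,\qquad\nu=w-\tau-\omega_1\mathbf 1,\qquad F=K*\nu.$$
On the lattice, $F=(\gamma-g_w)/z^2$. For small $\rho$ all weights are below $1$, so $F\ge0$ on $X$ and $F$ vanishes at active sensors.

The function $F$ is entire, with $|F(x+it)|\le C\rho e^{t^2}$. Since $w$ and $\tau$ are supported in $[-L,L]$, there is a constant $C_*\ge1$ such that $|F|\ge c\rho$ on
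$$E_\pm=\pm[L+C_*,L+C_*+1].$$

Let $Y$ be the finite multiset of zeros of $F$ in $[-L,L]$. Fix $r\ge1$ and a closed interval $\mathcal I\subset[-L,L]$ of length at most $r^{1/3}$ on which $r(x)\le2r$. Let $m$ count the points of $Y$ in $\mathcal I$. It suffices to prove $m\le Cr^{2/3}$, since $Cr^{2/3}$ such intervals cover the region in (a). We may assume $m\ge4$.

**Step 2: a test function.** For a multiset $V$, write $P_V(x)=\prod_{v\in V}(x-v)$. Since $F/P_Y$ has no zero in $[-L,L]$, the polynomial $P_Y$ does not take both signs on $X$. Thus there is $B\subset\{-L,L\}$ such that $P_{Y+B}$ does not take both signs on $h\mathbb Z$.

Choose a submultiset $T$ of $Y$ consisting of four points in $\mathcal I$. Choose $T'\subset T$ with $|T'|=|B|+1$, and set
$$V=Y-T+B,\qquad\mathbf a=Y-T+T',\qquad U(x)=\pm\frac{P_V(x)\Psi(\mathbf a,V+x)}{\Psi(V,V)^{1/2}}.$$
We select the sign so that $U\ge0$ on $h\mathbb Z\setminus\mathcal I$. The function $U$ vanishes at all active sensors outside $\mathcal I$.

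Expanding the determinant shows that $U$ is a combination of the functions $K^{(j)}(x-a)$, where $a\in\mathbf a$ and $j$ is less than the multiplicity of $a$. Since $\mathbf a\subset Y$,
$$\int U\,d\nu=0.\tag{14}$$

Let $e_\zeta(\xi)=e^{i\zeta\xi}$, viewed in $L^2$ of the normal law $\mathcal N(0,2)$. Then $\langle e_x,e_y\rangle=K(x-y)$. Let $S(\zeta)$ be the component of $e_\zeta$ orthogonal to all $\partial_v^je_v$, where $v\in V$ and $j$ is less than its multiplicity. The function $S$ is entire, vanishes on $V$ with multiplicity, and satisfies $\|S(x+it)\|\le e^{2t^2}$.

The Gram determinant formula gives $\|S(x)\|^2=P_V(x)^2\Psi(V+x,V+x)/\Psi(V,V)$. Hence
$$|U(x)|=\|S(x)\|e^{q(x)},\qquad q(x)=\log\Psi(\mathbf a,V+x)-\tfrac12\log\Psi(V+x,V+x).$$

**Step 3: variation of $q$.** We claim that for $0\le x\le L$,
$$|q(y)-q(x)|\le C|x-y|+|x-y|^2\quad(y\in\mathbb R),\tag{15}$$
$$|q(y)-q(x)|\le Cr(x)^{2/3}\quad(y\in E_+).\tag{16}$$
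The same bounds hold for $-L\le x\le0$, with $E_-$ in place of $E_+$.

Arrange $\mathbf a$, $\mathbf b=V+x$ and $\mathbf c=V+y$ in increasing order. Integrating the mixed derivatives of $\log\Psi$ along segments gives
$$q(y)-q(x)=(\mathbf a-\mathbf b)^TM(\mathbf c-\mathbf b)-\tfrac12(\mathbf c-\mathbf b)^TM'(\mathbf c-\mathbf b).\tag{17}$$
By Lemma 8, $M/2$ and $M'/2$ are doubly stochastic. They therefore have norm at most one on $\ell_1$ and on $\ell_2$. Moreover, $\|\mathbf c-\mathbf b\|_1=|x-y|$.

Each of the three vectors consists of $Y-T$ and at most three further points. The counting functions of any two thus differ by at most three. Consequently, the open intervals between corresponding entries overlap at most three times. Each contains at most two points of $Y-T$, and hence at most six active sensors.

By the lower bound in (4), an interval in $[-L-C_*-1,L+C_*+1]$ with at most six active sensors in its interior has bounded length. Thus $\delta$ varies by a bounded factor on it. Applying (4) again, its length is at most $C\delta(t)$ at each of its points $t$. In particular, $\|\mathbf a-\mathbf b\|_\infty\le C$, and (15) follows.

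For $y\in E_+$, the same estimate gives
$$\|\mathbf c-\mathbf b\|_2^2\le C\int_x^y\delta\le Cr(x)^{2/3}.$$
Entries of $\mathbf a-\mathbf b$ whose intervals meet $[-x,x]$ have size at most $C\delta(x)$. They contribute at most $C\delta(x)|x-y|\le Cr(x)^{2/3}$ to (17). The squares of the other entries sum to at most
$$C\int_{x\le|t|\le L}\delta(t)\,dt\le Cr(x)^{2/3}.$$
The Cauchy–Schwarz inequality now proves (16).

**Step 4: a lower bound outside the interval.** For $y\in E_\pm$ put
$$\Theta(\zeta)=\rho^{-1}F(\zeta)e^{-(\zeta-y)^2/2}P_B(\zeta)/P_B(y).$$
Then $\int|\Theta(x+it)|dx\le C(1+|t|)^2e^{3t^2/2}$. Shifting the contour by $|\xi|/3$ gives
$$|\hat\Theta(\xi)|\le C(1+|\xi|)^2e^{-\xi^2/6},\qquad\text{so}\qquad\int|\hat\Theta|^2e^{\xi^2/4}d\xi\le C.$$
Thus $\Theta(x)=\langle e_x,\vartheta\rangle$ with $\|\vartheta\|\le C$. Since $\Theta$ vanishes on $V$ with multiplicity, $c\le|\Theta(y)|\le C\|S(y)\|$.

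Put $\|U\|_h=h\sum_{y\in h\mathbb Z}|U(y)|$, which is finite and positive. Summing over the lattice points of $E_\pm$ and using (16), we obtain
$$e^{q(x)}\le C\|U\|_h\,e^{Cr(x)^{2/3}}\qquad(|x|\le L).\tag{18}$$

**Step 5: the nonlinear term.** Choose a Schwartz function $\Lambda$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$. Put $\Lambda_R(t)=R\Lambda(Rt)e^{-2t^2}$. For $1\le R\le1/h$,
$$\Big\|e_x-h\sum_{y\in h\mathbb Z}\Lambda_R(x-y)e_y\Big\|\le Ce^{-cR^2}.\tag{19}$$
Indeed, $\hat\Lambda_R$ is $\hat\Lambda(\cdot/R)$ convolved with a fixed Gaussian density. For $|\xi|\le R$, Poisson summation therefore bounds the pointwise error by $Ce^{-cR^2}$. For $|\xi|>R$, the error is bounded and the normal law has mass at most $Ce^{-cR^2}$.

Project (19) to obtain the same inequality for $S$. Take $R=C_2/\delta(x)$ with $C_2$ large, and choose $c_1$ so that $R\le1/h$ throughout $[-L,L]$. Multiply by $e^{q(x)}$ and use (15) and (18). For $|x|\le L$, this yields
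$$|U(x)|\le Ch\sum_y\frac{e^{-(x-y)^2/4}\,|U(y)|}{\delta(y)\,(1+|x-y|/\delta(y))^2}+C\|U\|_he^{-r(x)^{2/3}}.$$
Here the Gaussian absorbed the polynomial cost of replacing $\delta(x)$ by $\delta(y)$.

Integrate against $|\tau|$. For each $y$, split the line into intervals of length $\delta(y)$ and apply (13). For the last term, use unit intervals. The result is
$$\int|U|\,d|\tau|\le C\rho^2\|U\|_h.\tag{20}$$

**Step 6: counting zeros.** By (14), (20), and the sign and vanishing properties of $U$,
$$c\rho\|U\|_h\le C\rho r^{1/3}\max_{\mathcal I}|U|+C\rho^2\|U\|_h.$$
Choose $\gamma_1$ so that the last term can be absorbed. This choice does not depend on $L$ or $h$. Together with (18), it gives
$$\max_{\mathcal I}\|S\|\ge e^{-Cr^{2/3}}.$$

On the other hand, $S$ has at least $m-4$ zeros in $\mathcal I$. Divide them out and apply the maximum principle on the disk of radius $3r^{1/3}$ about $x\in\mathcal I$. This gives
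$$\|S(x)\|\le2^{4-m}e^{18r^{2/3}}.$$
Hence $m\le Cr^{2/3}$, which proves (a).

**Step 7: part (b).** The lower bound is Corollary 3, and $N(w)\le n_s$ is trivial. For $d=1$, apply (a) with $r=L$ if $h\le c_1L^{-1/3}$. Otherwise $n_s\le CL^{4/3}$.

For general $d$, fix $L$ and $h$ and let $\gamma\uparrow z$. Put $K_d(x)=e^{-|x|^2}$. By Lemma 6, $z^2w/\rho$ is bounded, and $g_w=z-z^2K_d*w+O(\rho^2)$. Every limit point $\bar w_d\ge0$ of $z^2w/\rho$ therefore satisfies $K_d*\bar w_d\ge1$ on $X$, with equality on its support. These are the optimality conditions of a strictly convex quadratic program, so $\bar w_d$ is unique. The product $\bar w_1^{\otimes d}$ satisfies them, so it equals $\bar w_d$.

Since $X$ is finite, for $\gamma$ close to $z$ all active sensors lie in $\{x\in X:K_d*\bar w_d(x)=1\}$. This set is the $d$-fold product of its one-dimensional counterpart.

By the case $d=1$, the limit $\bar w_1$ has $n\le CL^{4/3}$ atoms. The function $e^{x^2}(K*\bar w_1)'(x)$ is a sum of $n$ distinct exponentials with linear coefficients. By Rolle's theorem it has at most $2n-1$ real zeros, so $K*\bar w_1=1$ has at most $2n$ solutions. Hence $N(w)\le(2n)^d\le Ck^{4/3}$. ∎

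### A.4. Proof of Corollary 5

(a) Packing disjoint balls and applying (4) gives $\sum_yw_y\ge c\rho k$. A retained weight is therefore at least $c\rho/M$. The upper bound in (4) excludes this once $h$ and $1/R$ are small enough in terms of $M$.

(b) Let $C\le r\le L/2$. By (4), the interval $[L-2r,L-r]$ has mass at least $c\rho r$, and each weight in it is at most $C\rho r^{-1/3}$. By Theorem 4(a), it contains at most $Cr^{4/3}$ active sensors. For a small constant $c'$, weights below $c'\rho r^{-1/3}$ therefore carry at most half of its mass. It follows that at least $cr^{4/3}$ weights are $c'\rho r^{-1/3}$ or larger.

By (4) again, every weight farther than $C'r$ from both endpoints is smaller than $c'\rho r^{-1/3}$. Taking $r=C''m^{3/4}$ locates the $m$ largest weights as claimed. If this $r$ exceeds $L/2$, the claim is trivial.

The map $x\mapsto\varphi_x$ is entire with values in $L^2$. Within distance one of any real point, its Taylor remainder of order $n$ is thus at most $C2^{-n}$. Let $P$ project onto the first $\lceil\log_2m\rceil$ Taylor coefficients at integer points covering the two boundary layers. Then $P$ has rank $k'\le Cm^{3/4}\log m$, and $\operatorname{tr}((I-P)H(w^{(m)}))\le C$. Hence
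$$J(w^{(m)})\le k'\log(1+zm)+C\le Cm^{3/4}\log^2m.$$

Finally, since $m\le L$, there is a binary design $w'$ with $m$ sensors at mutual distances at least one. By (5), $\|H(w')\|\le C$. Therefore $J(w')\ge\operatorname{tr}H(w')/(1+C)\ge cm$. ∎
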